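# Greedy Delivery in Coded File Caching: Sharp Error Terms and Exact Online Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded file caching stores and combines files without splitting them. Saberali, Lampe and Blake described the rate of its greedy clique cover delivery by differential equations, in a model where the side information graph has independent edges. For $K$ caches, their error bound is at best of order $K^{2/3}$. We work in the same model and show that the equations give the expected rate to within $O(\log^4K)$ messages, provided that the cached fraction of the library is bounded away from one. For a fixed fraction, the random error is asymptotically Gaussian and of order exactly $\sqrt K/\log K$, and we evaluate the coding gain up to a vanishing additive term. For every $K$ and every fraction, we also prove that the greedy rate is stochastically minimal among online scalar linear codes that use only mutual side information.

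**Index Terms:** Clique cover, coded file caching, differential equations method, index coding, online algorithms.

## I. Introduction

A server can answer several cache misses with one coded message when the caches already hold one another's requests [2], [3]. The largest gains require files to be divided into many parts [4]. Saberali, Lampe and Blake [1] studied the opposite case, in which no file is divided. We sharpen the main theorem of their work.

### A. Preliminaries

For given caches and requests, delivery is an index coding problem [5]. Any clique of the side information graph can be served by one message. The algorithm of [1] takes the caches in order and adds each to a largest clique that can accept it.

Theorem 2 of [1] states that the number of messages equals a value $R_{\rm de}$, defined by differential equations, up to an error $O(\lambda K)$, with probability $1-O(\frac K\lambda e^{-K\lambda^3})$. This is informative only for errors larger than $K^{2/3}$. The simulations in [1] show much closer agreement.

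### B. Motivation and Related Works

Warnke [7] improved the error bounds of Wormald's differential equations method [6], and Gast [8] proved strong bounds on the bias of mean-field approximations. These results need control of the derivatives of the drift that is uniform in the system size. Here the Lipschitz constant is of order $K$ for a fixed cache fraction, so they do not apply as they stand. This also affects the use of [6] in [1], and our proofs do not rely on that analysis.

Grimmett and McDiarmid [9] found the leading term for first-fit coloring of a random graph. Niesen and Maddah-Ali [10] applied it to coded caching and suggested that first-fit merging is close to optimal for short queues. Offline, the best clique cover of a dense random graph is asymptotically half as large [11], and scalar linear codes over small fields need order $K/\log K$ messages [12]. These results leave open both the accuracy of $R_{\rm de}$ and the best online rule at a finite $K$.

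### C. Contributions

Let $q$ be the cached fraction of the library. In the independent-edge model of [1, Theorem 2], we prove the following.

1. For $q$ bounded away from one, the expected rate is $R_{\rm de}+O(\log^4K)$. For fixed $q$, the rate satisfies a central limit theorem around $R_{\rm de}$ at scale $\sqrt K/\log K$ (Theorem 1).
2. For all $K$ and $q$, no online scalar linear code based on the undirected side information graph has a stochastically smaller rate (Theorem 2).
3. For fixed $q$, the coding gain has an explicit form up to $O(1/\log K)$ (Theorem 3).

Section II describes the model. Section III analyzes the rate, and Section IV treats optimality and the coding gain. Section V gives two extensions, and Section VI concludes. Proofs are in the appendices.

## II. Placement and Delivery Algorithms

### A. Problem Setup and Placement

Each of $K$ caches independently stores $M=qN$ of the $N$ files, chosen uniformly, where $0<q<1$. Each cache independently requests a uniformly random file. The side information graph $\mathcal G$ has vertices $v_1,\dots,v_K$. A vertex has a loop if its cache holds its own request. Two vertices are adjacent if each holds the request of the other.

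As in [1, Theorem 2], we use the model $\mathcal G_a$. Its requests are distinct, each loop has probability $q$, each edge has probability $p=q^2$, and all these events are independent. We write $b=1/p$.

### B. Delivery

The greedy algorithm processes $v_1,\dots,v_K$ in order and skips looped vertices. An existing clique is *suitable* for $v_t$ if all its members are adjacent to $v_t$. The vertex joins a largest suitable clique, or opens a new clique if there is none. The server sends the sum of the files in each clique. The rate $R_{cc}$ is the final number of cliques.

**Definition 1.** An *online scalar linear code* works in a finite-dimensional vector space $V$ over the field of the file symbols. When an unlooped $v_t$ arrives, the code sees the subgraph on $v_1,\dots,v_t$ and irrevocably chooses a vector $\mathbf a_t\in V$, possibly at random. At the end the server sends $\sum_t\mathbf a_tX_t$, symbol by symbol, where $X_t$ is the file requested by $v_t$. The rate is $R=\dim\operatorname{span}\{\mathbf a_t\}$. For every graph, each unlooped vertex must recover its file from the broadcast and its neighbors' files. Decoders may depend on the whole graph.

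Every online clique cover is such a code, with unit vectors $\mathbf a_t$.

## III. Performance Analysis

### A. Overview of the Differential Equations

The approximation of [1] is $R_{\rm de}=K\sum_{i=1}^Kz_i(1)$, where $z_i(0)=0$ and

$$
\frac{dz_i}{dx}=(1-q)(2g_i-g_{i-1}-g_{i+1}),\qquad g_i=\prod_{j=i}^K(1-p^j)^{Kz_j}\quad(1\le i\le K),\tag{1}
$$

with $g_0=0$ and $g_{K+1}=1$. The statement in [1] prints $+g_{i-1}$, but the drift computed in its Appendix E gives (1).

We replace the Lipschitz hypothesis by two facts. In suitable coordinates the process preserves order, so errors are not amplified. Moreover, the number of small cliques stays close to an explicit equilibrium.

### B. Statistical Properties of the Clique Process

Let $Y_j(t)$ be the number of cliques of size $j$ after $t$ vertices, and put

$$
E_k(t)=\sum_j(j-k)_+Y_j(t)\quad(k\ge0),\qquad w_k=-\ln(1-p^k)\quad(k\ge1).
$$

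Then $E_0$ counts the unlooped vertices, $R(t)=E_0(t)-E_1(t)$ counts the cliques, and $Y_j=E_{j-1}-2E_j+E_{j+1}$. For a bounded sequence $x$ and $k\ge1$, define

$$
h_k(x)=\sum_{j\ge k}w_j(x_{j-1}-2x_j+x_{j+1}),\qquad P_k(x)=(1-q)(1-e^{-h_k(x)}),
$$

and let $P_0=1-q$. The coordinate $E_k$ increases exactly when an unlooped vertex joins a clique of size at least $k$, where opening a clique counts as size zero. Different cliques are suitable independently. Hence the process can be generated from independent uniform variables $U_t$ on $[0,1]$ by

$$
E_k(t+1)=E_k(t)+\mathbf 1\{U_{t+1}\le P_k(E(t))\}.\tag{2}
$$

Since $w_j=\sum_{i\ge1}p^{ij}/i$, the sequence $w$ is convex and $w_{j+1}\le pw_j$. Summation by parts gives

$$
h_k(x)=w_k(x_{k-1}-x_k)+\sum_{j>k}(w_{j-1}-2w_j+w_{j+1})(x_j-x_k).\tag{3}
$$

The coefficients in (3) are nonnegative and sum to at most $2w_k$.

**Proposition 1.** *Consider two copies $E,E'$ of (2) driven by the same $U_t$. If $E\le E'+c$ coordinatewise at some time, for an integer $c$, this remains true afterwards. For the process started with no cliques and all $t\ge1$, $k\ge0$, $x>0$,*

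$$
\mathbb P(|E_k(t)-\mathbb EE_k(t)|\ge x)\le2e^{-2x^2/t},\qquad \operatorname{Var}E_k(t)\le t\,\mathbb EP_k(E(t-1)).\tag{4}
$$

*Proof:* See Appendix A.

**Notation.** Fix $q_0<1$. The positive constants $C,c,C_1,K_0$ depend only on $q_0$, and $C,c$ may change between occurrences. Put $\ell=20\ln K$ and $y_k^*=\ln(1+1/k)/w_k$.

**Proposition 2.** *Let $q\le q_0$ and $K\ge K_0$. With probability at least $1-K^{-5}$, the following hold for all $t\le K$, $j\ge0$ and $k\ge1$:*

- *(a) $|E_j(t)-\mathbb EE_j(t)|\le\sqrt{\ell t}$;*
- *(b) $w_kY_k(t)\le C/k+C\ell\sqrt{w_k}$;*
- *(c) $|Y_k(t)-y_k^*|\le C\ell/\sqrt{w_k}$ whenever $tw_k\ge C_1\ell^2$.*

*Proof:* See Appendix B.

### C. Analysis of the Delivery Rate

**Theorem 1.** *Let the input of the greedy algorithm be $\mathcal G_a$. For all $K\ge2$, $q\le q_0$ and $\lambda>0$,*

$$
|\mathbb ER_{cc}-R_{\rm de}|\le C\ln^4K,\tag{5}
$$

$$
\mathbb P\big(|R_{cc}-R_{\rm de}|>C\ln^4K+\lambda K\big)\le4e^{-\lambda^2K/2}.\tag{6}
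$$

*For fixed $q$ and $K\to\infty$,*

$$
\frac{\log_bK}{\sqrt{q(1-q)K}}\,(R_{cc}-R_{\rm de})\ \Longrightarrow\ \mathcal N(0,1).\tag{7}
$$

*Proof:* See Appendix C.

**Remark 1.** For $q\le q_0$, (6) implies the conclusion of [1, Theorem 2], and (5) quantifies the clique cover approximation in [1, Corollary 1]. By (7), no deterministic approximation of $R_{cc}$ can have a typical error smaller in order than that of $R_{\rm de}$. We do not claim that the exponent 4 in (5) is optimal.

## IV. Performance Comparison

### A. Comparison with Other Online Codes

Appendix A of [1] motivates the choice of a largest clique by looking one step ahead. This choice is in fact optimal over the entire horizon, even among codes that are not clique covers.

**Theorem 2.** *For every $K$, every $q$, every field and every online scalar linear code on $\mathcal G_a$,*

$$
\mathbb P(R\le x)\le\mathbb P(R_{cc}\le x)\qquad\text{for all }x.
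$$

*Proof:* See Appendix D.

**Corollary 1.** *For $q\le q_0$, the minimum expected rate of online scalar linear codes on $\mathcal G_a$ is $R_{\rm de}+O(\log^4K)$.*

### B. Characterization of the Coding Gain

Uncoded delivery has expected rate $n=(1-q)K$, so the multiplicative gain is $n/\mathbb ER_{cc}$. Let $W=\sum_{i\ge1}p^i\mathcal E_i$, where the $\mathcal E_i$ are independent exponential variables of mean one. Define

$$
c_q(\theta)=-\mathbb E\Big[\log_bW+\zeta+\frac{p^{\zeta}}{1-p}\Big],
$$

where $\zeta$ is the fractional part of $\theta-\log_bW$. This function has period one. It is Lipschitz, because $\zeta+p^\zeta/(1-p)$ takes the same value at $0$ and $1$.

**Theorem 3.** *For fixed $q$ and input $\mathcal G_a$,*

$$
\frac n{\mathbb ER_{cc}}=\log_bn+c_q(\log_bn)+O\Big(\frac1{\log K}\Big).
$$

*Proof:* See Appendix E.

## V. Extensions of the Model

*Finite libraries.* The requests are distinct except with probability at most $K^2/(2N)$. Given distinct requests, the contents of one cache on the requested files are $K$ draws without replacement from a two-color urn of size $N$. Their law is within $4K/N$ of sampling with replacement in total variation [19]. Thus $\mathcal G$ and $\mathcal G_a$ are within $5K^2/N$, and (5) holds for the actual graph $\mathcal G$ when $N\ge K^3$.

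*One-directional side information.* Appendix D uses only that a new cache knows each earlier file independently with a fixed probability. Appendix E is valid for any fixed edge probability. Both can therefore be applied with $q$ in place of $q^2$. For fixed $q$, an online scalar linear code that also uses one-directional edges of the independent directed model improves the expected rate by a factor of at most $2+o(1)$.

## VI. Conclusion

In the independent-edge model with a fixed cache fraction, the equations of [1] predict the expected greedy rate up to a polylogarithmic number of messages, and the remaining error is Gaussian. The algorithm is also exactly optimal among online scalar linear codes on that graph. Our results do not cover nonuniform demands or nonlinear codes, and the factor two in Section V remains open.

## Appendix A: Proof of Proposition 1

We use the Azuma–Hoeffding inequality in the following form. If martingale differences lie conditionally in intervals of lengths $L_i$, their sum has absolute value at least $x$ with probability at most $2\exp(-2x^2/\sum L_i^2)$.

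Suppose $E\le E'+c$. If $E_k<E_k'+c$, one step cannot violate the inequality at $k$. If equality holds, (3) gives $P_k(E)\le P_k(E')$, so $E_k'$ increases whenever $E_k$ does. This proves the first claim. Couplings of this kind are familiar from balanced allocations [13].

Let $f_s(x)$ be the expectation of coordinate $k$ after $s$ steps from state $x$. Since $E(u-1)\le E(u)\le E(u-1)+1$, the first claim gives

$$
A_u:=f_{t-u}(E(u))-f_{t-u}(E(u-1))\in[0,1].
$$

The Doob martingale of $E_k(t)$ has differences $A_u-\mathbb E[A_u\mid E(u-1)]$, which proves the tail bound. Each difference has variance at most $\mathbb EA_u$. By time homogeneity,

$$
\mathbb EA_u=\mathbb EE_k(t)-\mathbb EE_k(t-1)=\mathbb EP_k(E(t-1)).
$$

Summing over $u$ proves the variance bound. ∎

## Appendix B: Proof of Proposition 2

Put $S_k=\sum_{j\le k}j(Y_j-y_j^*)$ and $S_0=0$. Call a step a *$k$-step* if its vertex is unlooped and has no suitable clique of size greater than $k$. Only $k$-steps change $Y_1,\dots,Y_k$.

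Condition on the past and on the occurrence of a $k$-step. Then $S_k$ increases by $1$ with probability $e^{-w_kY_k}$, and otherwise decreases by $k$. Since $e^{-w_ky_k^*}=k/(k+1)$, its mean increment is

$$
\phi=(k+1)e^{-w_kY_k}-k=k\big(e^{-w_k(S_k-S_{k-1})/k}-1\big).\tag{8}
$$

Thus $S_k$ is drawn toward $S_{k-1}$. We exploit this by a self-correction argument, in the spirit of [14].

**A likely event.** Let $\xi_i$ be the increment of $S_k$ at the $i$th $k$-step minus its conditional mean. Set $\xi_i=0$ if that step does not occur by time $K$. These are martingale differences with ranges of length at most $2k$. Each inequality

$$
\Big|\sum_{u<i\le v}\xi_i\Big|\le k\sqrt{\ell(v-u)},\qquad
\Big|\sum_{u<i\le v}(1-w_k)^{v-i}\xi_i\Big|\le k\sqrt{\ell/w_k}\tag{9}
$$

fails with probability at most $2K^{-10}$. The second is required only when $w_k\le1$.

Let $m=\lceil8\ln K/\ln(q_0^{-2})\rceil$. A clique of size greater than $m$ is formed with probability at most $K^2p^m\le K^{-6}$. By (4) and a union bound, with probability at least $1-K^{-5}$ there is no such clique, (a) holds, and (9) holds for all $k\le K$ and $0\le u<v\le K$. We work on this event.

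Set $\alpha_0=\rho_0=0$ and

$$
\alpha_k=\alpha_{k-1}+Ck\ell/\sqrt{w_k},\qquad \rho_k=\rho_{k-1}+\lceil\ell/w_k\rceil,
$$

with $C$ sufficiently large. We prove by induction on $k$ that $S_k(t)\le\alpha_k$ always, and that $S_k(t)\ge-\alpha_k$ whenever $R(t)\ge\rho_k$. Note that $w_k\le w_1\le C$.

**Upper bound.** Initially $S_k\le0$. While $S_k>\alpha_{k-1}+k/\sqrt{w_k}$, (8) gives

$$
\phi\le-k(1-e^{-\sqrt{w_k}})\le-ck\sqrt{w_k}.
$$

An excursion above this threshold starts at most one unit above it. By (9), the next $s$ $k$-steps of the excursion add at most

$$
k\sqrt{\ell s}-ck\sqrt{w_k}\,s\le\frac{k\ell}{4c\sqrt{w_k}}.
$$

Hence $S_k\le\alpha_k$.

**Lower bound.** We always have $S_k\ge-\sum_{j\le k}1/w_j\ge-k/w_k$. This suffices when $w_k>1$, so let $w_k\le1$.

Once $R$ has reached $\rho_{k-1}$, the induction hypothesis, (8) and $e^x\ge1+x$ give $\phi\ge-w_k(S_k+\alpha_{k-1})$. From then on, the successive values $Z_i$ of $S_k+\alpha_{k-1}$ at $k$-steps satisfy

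$$
Z_i\ge(1-w_k)Z_{i-1}+\xi_i.
$$

Every opening of a clique is a $k$-step. When $R\ge\rho_k$, this recursion has therefore run for at least $\ell/w_k$ steps, and in particular $1/w_k\le K$. By (9),

$$
S_k+\alpha_{k-1}\ge-e^{-\ell}k/w_k-k\sqrt{\ell/w_k}\ge-k-k\sqrt{\ell/w_k}.
$$

This completes the induction.

**Conclusion.** Since $w_{j+1}\le q_0^2w_j$, we have

$$
\alpha_k\le Ck\ell/\sqrt{w_k},\qquad \rho_k\le C\ell/w_k,\qquad \sum_{j\le k}1/w_j\le C/w_k.
$$

Part (b) follows from $kY_k\le S_k+\sum_{j\le k}1/w_j$. If $tw_k\ge C_1\ell^2$ with $C_1$ large, then (a) gives

$$
R(t)\ge E_0(t)/m\ge(1-q_0)t/(2m)\ge\rho_k.
$$

Part (c) now follows from $Y_k-y_k^*=(S_k-S_{k-1})/k$. ∎

## Appendix C: Proof of Theorem 1

Keep $m$ from Appendix B. By enlarging $C$, we may assume that $K$ is large, that $m<K$, and that $K^2w_k\le1$ for $k>m$. Write $\bar E(t)=\mathbb EE(t)$ and $\Delta x(t)=x(t+1)-x(t)$.

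**Step 1: The means nearly satisfy the equations.** Fix $t\le K$ and $k\ge1$. Let $j^*$ be the least index $j\ge k$ with $tw_j<C_1\ell^2$. Then

$$
h_k(E(t))=\sum_{k\le j<j^*}w_jY_j(t)+h_{j^*}(E(t)).
$$

Apply Proposition 2(c) to the sum, and (3) with Proposition 2(a) to the last term. On the event of Proposition 2, $h_k(E(t))$ is within

$$
C\ell\sum_{j\ge k}\sqrt{w_j}+4w_{j^*}\sqrt{\ell t}\le C\sqrt{w_k\ell^3}
$$

of a deterministic number.

Hoeffding's lemma gives $\mathbb Ee^{-H}\le e^{-\mathbb EH+a^2/2}$ when $H$ lies in an interval of length $2a$. Apply it conditionally on this event, and use $0\le h_k(E(t))\le w_kK$ on the complement. Together with Jensen's inequality, this gives, for $\gamma=C\ell^3$,

$$
(1-q)\big(1-e^{-h_k(\bar E(t))+\gamma w_k}\big)-K^{-5}\le\Delta\bar E_k(t)\le(1-q)\big(1-e^{-h_k(\bar E(t))}\big).\tag{10}
$$

**Step 2: The solution of (1).** Put $y_j(t)=Kz_j(t/K)$ and $\tilde h_k=\sum_{j=k}^Kw_jy_j$, so that $g_k=e^{-\tilde h_k}$. On the face $y_j=0$ of the nonnegative orthant, $\dot y_j=(1-q)(g_j-g_{j-1})\ge0$. The smooth system therefore stays in the orthant, where its drift is bounded, and the solution exists for all times.

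Define $e_k(t)=(1-q)\int_0^t(1-g_k)$ for $0\le k\le K$, and $e_k=0$ for $k>K$. Then $y_j=e_{j-1}-2e_j+e_{j+1}$ for $1\le j\le K$. Consequently,

$$
\sum_{j=1}^Ky_j=e_0-e_1-e_K\le K,\qquad h_k(e)=\tilde h_k+w_{K+1}e_K\quad(1\le k\le K).\tag{11}
$$

For $k>m$, both $e_k$ and $\bar E_k$ increase by at most $w_kK$ per unit time, so both lie in $[0,1]$ up to time $K$. Every $e_k$ increases by at most one per unit time. Thus (3) and (11) give

$$
|\tilde h_k(\tau)-h_k(e(t))|\le3w_k\qquad(t\le\tau\le t+1\le K,\ 1\le k\le m).\tag{12}
$$

**Step 3: Comparison.** Let $D=\bar E-e$ and

$$
\delta_k(t)=(\gamma+5)\sum_{j=1}^m\min(j,k)+1+tK^{-5}.
$$

The second difference of $\delta$ in $k$ is $-(\gamma+5)$ for $1\le k\le m$ and zero for $k>m$. Hence $h_k(\delta)\le-(\gamma+5)w_k$ for $1\le k\le m$.

We prove $|D_k(t)|\le\delta_k(t)$ for all $k$ by induction on $t\le K$. It holds at $t=0$. It also holds for $k=0$, since $D_0=0$, and for $k>m$, by Step 2. Fix $1\le k\le m$. As $|\Delta D_k|\le1$, only values within one unit of a boundary need attention.

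Suppose $D_k(t)<-\delta_k(t)+1$. The sequence $D+\delta$ is nonnegative and its $k$th entry is below one. By (3), $h_k(D+\delta)\ge-2w_k$, so $h_k(D)\ge(\gamma+3)w_k$. Then (12) gives

$$
h_k(\bar E(t))-\gamma w_k\ge\tilde h_k(\tau)\qquad(t\le\tau\le t+1).
$$

By (10), $\Delta D_k\ge-K^{-5}$, so the lower bound persists.

If $D_k(t)>\delta_k(t)-1$, the same argument applied to $\delta-D$ gives $h_k(\bar E(t))\le\tilde h_k(\tau)$. Then $\Delta D_k\le0$ by (10), so the upper bound persists.

Finally, (11) yields

$$
|\mathbb ER_{cc}-R_{\rm de}|\le|D_1(K)|+e_K(K)\le(\gamma+5)m+3,
$$

which proves (5). Applying (4) to $E_0$ and $E_1$ with $x=\lambda K/2$ proves (6).

**Step 4: The limit law.** Fix $q$ and take $k=\lfloor\log_b(K/\ell^8)\rfloor$, so that $w_k=\Theta(\ell^8/K)$. At time $K$,

$$
kR_{cc}=E_0-E_k+\sum_{j<k}(k-j)Y_j.\tag{13}
$$

On the event of Proposition 2, the last sum is within $O(\ell/\sqrt{w_k})=O(\sqrt K/\ell^3)$ of a constant. It is always at most $kK$. Its variance is therefore $o(K)$.

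Let $J=\lceil\sqrt k\rceil$. On the same event, Proposition 2(b) gives

$$
h_k(E(K-1))\le CJ/k+C\ell\sqrt{w_k}+Kw_{k+J}=o(1).
$$

Off the event, this quantity is at most $w_1K$. Since $P_k\le h_k$, (4) shows that $\operatorname{Var}E_k(K)=o(K)$.

By (13), $k(R_{cc}-\mathbb ER_{cc})$ thus differs from $E_0-\mathbb EE_0$ by a centered variable of variance $o(K)$. Here $E_0$ is binomial with parameters $K$ and $1-q$, and $k/\log_bK\to1$. The central limit theorem and (5) give (7). ∎

## Appendix D: Proof of Theorem 2

We associate a sequence with the code that plays the role of $E$. The construction uses the principal partition of a matroid. The spanning estimate below is of the type proved by Polesskii [15] and Karger [16].

Decodability requires $\mathbf a_t$ to lie outside the span of the vectors of its earlier non-neighbors. Otherwise, two file assignments with different $X_t$ would give the same broadcast and the same side information. In particular, $\mathbf a_t\ne0$.

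For a subspace $F\subseteq V$, let $\nu(F)$ count the vectors chosen so far that lie in $F$, with multiplicity. For integers $k\ge0$, put

$$
\tilde E_k=\max_F\{\nu(F)-k\dim F\}.\tag{14}
$$

Then $\tilde E_0$ counts the unlooped vertices. Taking $F$ to be the span of all chosen vectors gives $R\ge\tilde E_0-\tilde E_1$.

**Layers.** Start with $F_0=0$. Until $V$ is reached, choose $F_i\supsetneq F_{i-1}$ to maximize

$$
\lambda_i=\frac{\nu(F_i)-\nu(F_{i-1})}{d_i},\qquad d_i=\dim(F_i/F_{i-1}).
$$

The $\lambda_i$ are nonincreasing. Layer $i$ consists of the $\lambda_id_i$ chosen vectors in $F_i\setminus F_{i-1}$, viewed in $F_i/F_{i-1}$. By maximality, a $d$-dimensional subspace of this quotient contains at most $\lambda_id$ of them.

For any $F$, let $d_i'$ be the dimension of the image of $F\cap F_i$ in $F_i/F_{i-1}$. Then $\sum_id_i'=\dim F$ and $\nu(F)\le\sum_i\lambda_id_i'$. Let $F^{(k)}$ be the last $F_i$ with $\lambda_i\ge k$, or zero if there is none. It follows that

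$$
\tilde E_k=\sum_id_i(\lambda_i-k)_+,\tag{15}
$$

that $F^{(k)}$ attains the maximum in (14), and that it contains every maximizer.

The objective in (14) is integer valued. Adding a vector therefore increases $\tilde E_k$, by one, exactly when that vector belongs to $F^{(k)}$. These events are nested in $k$.

**Spanning probability.** Each earlier vertex is a non-neighbor of the new vertex independently with probability $1-p$. To generate the non-neighbors, give each vector an independent rate-one exponential clock and retain those that ring by time $\ln b$.

Consider a layer with $\lambda_i>0$. If its retained vectors span a subspace of codimension $d$, at least $\lambda_id$ vectors of the layer lie outside that subspace. The codimension then drops at rate at least $\lambda_id$. So the spanning time is stochastically at most a sum of independent exponentials with rates $\lambda_id_i,\lambda_i(d_i-1),\dots,\lambda_i$. This sum has the law of the maximum of $d_i$ independent exponentials of rate $\lambda_i$. Hence the layer is spanned with probability at least $(1-p^{\lambda_i})^{d_i}$.

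If every layer with $\lambda_i\ge k$ is spanned, then $F^{(k)}$ is spanned, and the new vector cannot belong to it. The layers are independent. By (15), the second difference of $\tilde E$ at $j$ is $\sum_id_i(1-|\lambda_i-j|)_+$. Convexity of $-\ln(1-p^\lambda)$ therefore gives, for $k\ge1$,

$$
\sum_{i:\lambda_i\ge k}-d_i\ln(1-p^{\lambda_i})\le h_k(\tilde E).
$$

Thus the conditional probability $Q_k$ that $\tilde E_k$ increases satisfies $Q_k\le P_k(\tilde E)$, and $Q_0=1-q$.

**Coupling.** Because the events are nested, we may represent the increments as $\mathbf 1\{U_{t+1}\le Q_k\}$, with $U_{t+1}$ uniform and independent of the past. Drive (2) by the same variables. If $\tilde E\le E$ and $\tilde E_k=E_k$, then (3) gives $Q_k\le P_k(\tilde E)\le P_k(E)$. Hence $\tilde E\le E$ at all times, while $\tilde E_0=E_0$. In this coupling,

$$
R\ge\tilde E_0-\tilde E_1\ge E_0-E_1=R_{cc}.\qquad∎
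$$

## Appendix E: Proof of Theorem 3

First let $n$ be an integer, and consider $n$ unlooped vertices. Let $r(n)$ be the expected greedy rate. Appendix D applies to this setting with $1-q$ replaced by $1$.

Let $\mu(u)$ be the expected size of one clique that accepts every suitable vertex among $u$ arrivals. This process is the approximate counter analyzed by Flajolet [18]. It reaches size $k$ at time $T_k=\sum_{j=0}^{k-1}\Gamma_j$, where the $\Gamma_j$ are independent geometric variables with success probabilities $p^j$. The bounds

$$
\mathbb P(T_k\le u)\le up^{k-1},\qquad \mathbb P(T_k>u)=O(b^k/u)
$$

give $\mu(u)=\log_bu+O(1)$. Also, $\mu$ is nondecreasing and $\mu(u)\ge1$ for $u\ge1$.

**Upper bound.** Put $\bar r(n)=\sum_{u=1}^n1/\mu(u)$. The first-fit rule extracts one such clique, of size $H$, and repeats on the remaining vertices, whose mutual edges are unexamined. We have

$$
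\mathbb E[\bar r(n)-\bar r(n-H)]\ge\mathbb EH/\mu(n)=1.
$$

By induction, as in [17], its expected rate is at most $\bar r(n)$. Theorem 2 gives $r(n)\le\bar r(n)$.

**Lower bound.** Under the greedy rule, a clique of size $j$ grows with conditional probability at most $p^j$. A clique opened at time $s$ therefore has expected final size at most $\mu(n+1-s)$, and

$$
n\le\sum_{s=1}^n\big(r(s)-r(s-1)\big)\mu(n+1-s).
$$

Choose $n'\le n$ with $\bar r(n'-1)<r(n)\le\bar r(n')$. Then $r(s)\le\bar r(\min(s,n'))$, and summation by parts gives

$$
n\le\sum_{s=1}^{n'}\frac{\mu(n+1-s)}{\mu(s)}.
$$

Pairing $s$ with $n+1-s$ shows that the same sum over all $s\le n$ equals

$$
n+\frac12\sum_{s=1}^n\frac{(\mu(s)-\mu(n+1-s))^2}{\mu(s)\mu(n+1-s)}=n+O(n/\log^2n).
$$

Hence $\sum_{u\le n-n'}\mu(u)/\mu(n)=O(n/\log^2n)$. This forces $n-n'=O(n/\log^2n)$, so $r(n)=\bar r(n)+O(n/\log^3n)$.

Let $\bar\mu=n^{-1}\sum_{u=1}^n\mu(u)$. Summing the identity

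$$
\frac1\mu=\frac1{\bar\mu}-\frac{\mu-\bar\mu}{\bar\mu^2}+\frac{(\mu-\bar\mu)^2}{\mu\bar\mu^2}
$$

gives $\bar r(n)=n/\bar\mu+O(n/\log^3n)$. Therefore

$$
n/r(n)=\bar\mu+O(1/\log n).\tag{16}
$$

**Evaluation.** We have $\bar\mu=\sum_{k\ge1}\mathbb E(1-(T_k-1)/n)_+$. For $j\ge1$, realize $\Gamma_j$ as $\lceil\mathcal E_j'/w_j\rceil$ with independent mean-one exponentials $\mathcal E_j'$. Since $b^j-1\le1/w_j\le b^j$, we can couple $T_k$ with a copy of $b^kW$ at expected distance $O(k)$.

Use this coupling for $k\le3\log_bn$. For larger $k$, both $\mathbb P(T_k\le n)$ and $\mathbb P(b^kW\le n)$ are at most $np^{k-1}$. We obtain

$$
\bar\mu=\mathbb E\sum_{k\ge1}(1-b^kW/n)_++O(\log^2n/n).
$$

Put $x=\log_b(n/W)$, with fractional part $\zeta$. Summing the geometric series gives

$$
\sum_{k\ge1}(1-b^{k-x})_+=x-\zeta-\frac{p^\zeta}{1-p}+O(p^x).
$$

This also holds for $x<0$, where the left side is zero and $1+|x|=O(p^x)$. Since $\mathbb Ep^x=O(1/n)$,

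$$
\bar\mu=\log_bn+c_q(\log_bn)+O(\log^2n/n).\tag{17}
$$

Finally, $r$ is 1-Lipschitz and the number of unlooped vertices is binomial. Thus $\mathbb ER_{cc}=r(\lfloor(1-q)K\rfloor)+O(\sqrt K)$. The theorem follows from (16), (17) and the Lipschitz continuity of $c_q$. ∎
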